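# On the Decidability of Backward Reachability for Structurally Controllable Max-Plus Linear Systems under Non-Convex Temporal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies backward reachability over an unbounded horizon for controlled max-plus linear systems. Specifications are automata whose guards are Boolean combinations of tropical half-spaces over a sliding window of states. We consider plants with rational coefficients in which every event is influenced by an input and no circuit has negative weight, and we prove a dichotomy for this class. If a matrix of growth rates associated with the plant avoids four explicit obstructions, then membership in the backward reachable set is decidable, in exponential time for a fixed plant, and the set can be computed exactly inside any bounded box. Otherwise, no algorithm can even distinguish an empty backward reachable set from the whole space. For primitive state matrices and homogeneous constraints, we also prove that the usual backward iterations terminate.

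## I. Introduction

Max-plus linear systems (MPLS) describe the dates of events in processes governed by synchronization and delay, such as production lines and railway networks [1]. A controller acts on such a process by postponing selected events. The requirements on it are often non-convex. Two trains may use a platform in either order, for instance, provided that they are far enough apart.

A basic task in this setting is *backward reachability*, which asks for the initial states from which some control meets the requirements. For a fixed horizon, it can be solved with difference-bound matrices (DBMs) [2], or by tropical Fourier–Motzkin elimination with strict and non-strict inequalities [3]. Recently, Li, Li and Yin [4] considered targets that are arbitrary Boolean combinations of tropical half-spaces, and approximated the backward reachable sets by unions of tropical polyhedra. One-step reachability with disturbances is treated in [5]. These works are motivated in large part by safety analysis, in which the horizon is unbounded.

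In the literature, unbounded horizons have been handled in several special situations. The finite abstractions of [6] simulate the system, but need not be exact. The model checking procedures of [7], [8] rely on the periodic regime of a system without inputs. For convex constraints, the maximal controlled invariant set is computed in [9] for integer semimodules of finite volume, and in [10] for fully actuated systems with precedence constraints. Outside max-plus theory, automata and logics with difference constraints are known to become undecidable very quickly [11], [12]. However, those reductions need variables that can be updated freely, whereas the events of a given plant can only be postponed, and only through its inputs. To our knowledge, it has remained unknown which controlled plants admit an exact analysis under non-convex constraints.

In this paper, we answer this question for all rational, structurally controllable plants without negative circuits. The specifications are automata that apply the sets of [4] to a sliding window of states. We attach to the plant a matrix of growth rates, and call the plant *tame* if this matrix avoids four obstructions. For a tame plant, every specification can be decided from any given rational initial state. For any other plant, reachability specifications already encode the halting problem. The boundary depends on the processing times as well as on the graph. For example, a line of three machines controlled at its two ends is undecidable exactly when the middle machine is the strict bottleneck.

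The proofs use Minsky's counter machines and prime encoding [13], the region construction of Alur and Dill [14], and Atig's theorem on ordered multi-pushdown automata [15]. The new steps are the identification of the obstructions, a structure theorem for the plants that avoid them, and an exact reduction of these plants to ordered multi-pushdown automata. This reduction needs no bound on the inputs or on the differences between event dates.

The paper proceeds as follows. Section II collects the background, and Section III formulates the problem. Section IV states the dichotomy and explains the basic ideas. Section V proves undecidability. Sections VI and VII treat tame plants. Section VIII gives a stronger result for primitive matrices, and Section IX concludes.

## II. Preliminary

### A. Max-Plus Matrices and Graphs

Let $\mathcal D=\mathbb R\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. Matrix products and powers are taken in this algebra. We write $[n]=\{1,\dots,n\}$.

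The graph of $A\in\mathcal D^{n\times n}$ has an arc $j\to i$ of weight $A_{ij}$ whenever $A_{ij}\ne\varepsilon$. Let $\lambda(i)$ be the largest mean weight of a circuit in the strongly connected component of $i$, with $\lambda(i)=\varepsilon$ if there is no such circuit. The *period* of a component with circuits is the greatest common divisor of their lengths. The matrix $A$ is *primitive* if some power of it has only finite entries.

We use the ultimate periodicity of matrix powers [16]: there is $P\ge1$ such that, on each residue class of $l$ modulo $P$, each entry of $A^l$ is eventually $\varepsilon$ or eventually an arithmetic progression.

### B. Tropical Half-Spaces and Difference Formulas

An affine tropical half-space is a set
$$\{x\in\mathcal D^n\mid a^T\otimes x\oplus c\le b^T\otimes x\oplus d\}.$$
It is *homogeneous* if $c=d=\varepsilon$. As in [4], $\mathscr Z_n$ denotes the class of Boolean combinations of affine half-spaces. Such a combination is homogeneous if all its half-spaces are. Throughout, all finite coefficients are rational.

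A *difference formula* is a Boolean combination of constraints $v-v'\le c$. A DBM is a set given by a conjunction of such constraints and their negations, and an affine DBM may also bound single variables. On finite vectors, each set of $\mathscr Z_n$ is described by a difference formula, with an extra variable $o$ standing for the constant $0$.

Difference formulas are closed under existential quantification, over $\mathbb R$ and over $\mathbb Z$. It suffices to pass to disjunctive normal form, tighten each conjunction by shortest paths, and delete the quantified variables.

### C. Counter Machines and Ordered Multi-Pushdown Automata

It is undecidable whether a two-counter machine halts when started with both counters at zero [13].

An *ordered multi-pushdown automaton* [17] has a finite control and stacks $1,\dots,r$. It may push onto any stack, but it may read or pop a stack only when all earlier stacks are empty. Atig [15] proved that one can decide whether such an automaton has a run visiting an accepting state infinitely often. The time needed is $N^{2^{O(r)}}$ for an automaton of size $N$.

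## III. Problem Formulation

We consider the plant
$$x_k=A\otimes x_{k-1}\oplus B\otimes u_k,\qquad k\ge1,\tag{1}$$
with $x_0\in\mathbb R^n$ and $u_k\in\mathcal D^m$. Writing $H_l=A^l\otimes B$, we have
$$x_k=A^k\otimes x_0\oplus\bigoplus_{l=0}^{k-1}H_l\otimes u_{k-l}.\tag{2}$$
The following assumption is in force until the end of Section VII.

**Assumption 1.** The plant is structurally controllable, that is, every node is reachable from a node $i$ with $B_{ij}\neq\varepsilon$ for some $j$. Every column of $B$ has a finite entry. Every circuit of $A$ has nonnegative weight.

The last condition holds whenever the finite entries of $A$ are durations.

**Definition 1.** A *specification* $\mathcal S$ is a finite nondeterministic automaton with a window length $w\ge0$, written in unary. Each transition carries a guard in $\mathscr Z_{(w+1)n+m}$. A trajectory *satisfies* $\mathcal S$ if the automaton has a run from its initial state that visits accepting states infinitely often and whose $k$-th guard contains $(x_k,\dots,x_{k-w},u_k)$ for every $k\ge1$. Here $x_k=x_0$ for $k<0$. In a *reachability specification*, the only accepting state is absorbing and imposes no constraint.

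The **backward reachable set** of $\mathcal S$ is
$$\Upsilon(\mathcal S)=\{x_0\in\mathbb R^n\mid\text{some trajectory of (1) from }x_0\text{ satisfies }\mathcal S\}.$$

**Problem 1.** Determine the plants $(A,B)$ for which $x_0\in\Upsilon(\mathcal S)$ can be decided, given $\mathcal S$ and $x_0\in\mathbb Q^n$.

**Remark 1.** For finite initial states, Definition 1 covers the $N$-step sets of [4] and their union over all $N$. It also covers reach-avoid sets and maximal controlled invariant sets, with state constraints in $\mathscr Z_n$ and a control region in $\mathscr Z_m$. Through the standard translation of temporal logic into automata, it covers the time-difference formulas of [7], [8]. Our positive results apply to all these cases. Our negative results use both the window and the automaton.

## IV. Main Result and Basic Ideas

### A. The Rate Matrix

Let $p$ be the least common multiple of the periods of the components of $A$, with $p=1$ if there is no circuit. We distinguish events and inputs according to their index modulo $p$, and put $I=[n]\times[p]$ and $J=[m]\times[p]$.

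Draw an arc $(i,s)\to(i',s+1)$ whenever $A_{i'i}\ne\varepsilon$, reading second indices modulo $p$. Write $c\leadsto a$ if there is a walk, possibly of length zero, from $c$ to $a$. Set $\lambda(i,s)=\lambda(i)$. For $b=(j,t)\in J$, let $R_b\subseteq I$ be the set reachable from the nodes $(i,t)$ with $B_{ij}\ne\varepsilon$. By Assumption 1, the sets $R_b$ are nonempty and cover $I$.

**Definition 2.** The *rate matrix* $\Lambda\in\mathcal D^{I\times J}$ is given by
$$\Lambda_{ab}=\max\{\lambda(c)\mid c\in R_b,\ c\leadsto a\},\tag{3}$$
where $\max\emptyset=\varepsilon$. We also set
$$\mu_a=\max_b\Lambda_{ab}=\max\{\lambda(c)\mid c\leadsto a\}.$$

The finite entries of $\Lambda$ are nonnegative. They are the growth rates of the impulse response.

**Lemma 1.** There are $L_0$ and a multiple $P_0$ of $p$ such that the following hold for all $a=(i,s)$ and $b=(j,t)$. In (i)–(iii), $l$ ranges over the nonnegative integers congruent to $s-t$ modulo $p$.

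(i) We have $a\in R_b$ if and only if $(H_l)_{ij}\neq\varepsilon$ for some $l$.

(ii) If $\Lambda_{ab}=\varepsilon$, then $(H_l)_{ij}=\varepsilon$ for $l\ge n$.

(iii) If $\Lambda_{ab}\ne\varepsilon$ and $l\ge L_0$, then $(H_l)_{ij}$ is finite and $(H_{l+P_0})_{ij}=(H_l)_{ij}+P_0\Lambda_{ab}$.

(iv) If $\mu_a\ne\varepsilon$, then $|(A^k\otimes x_0)_i-k\mu_a|\le\|x_0\|_\infty+O(1)$ for all $k\ge0$.

*Proof.* The entry $(H_l)_{ij}$ is the largest weight of a walk from input $j$ to node $i$ that uses $l$ arcs of $A$. This gives (i). It also gives (ii), since a walk with $n$ arcs contains a circuit.

Decomposing a walk into a path and circuits yields $(H_l)_{ij}\le l\Lambda_{ab}+O(1)$. Conversely, take a walk through a node $c$ attaining (3). It can be lengthened inside the component of $c$ by any large multiple of $p$, with all but boundedly many new arcs on a circuit of mean $\lambda(c)$. Thus $(H_l)_{ij}=l\Lambda_{ab}+O(1)$ for large $l$, and ultimate periodicity gives (iii). The same argument gives (iv), where walks may start at any node and may therefore have any length. ∎

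### B. The Dichotomy

**Definition 3.** The plant is *wild* if it has one of the following obstructions, and *tame* otherwise.

- **(O0)** There are $b$ and $a\in R_b$ with $\Lambda_{ab}=\varepsilon$.
- **(O1)–(O3)** Up to the order of rows and columns, $\Lambda$ has a submatrix of the form
$$
\text{(O1)}\ \begin{bmatrix}\bullet&\varepsilon&\varepsilon\\ *&\bullet&\varepsilon\\ *&*&\bullet\end{bmatrix},\qquad
\text{(O2)}\ \begin{bmatrix}\varepsilon\\ \alpha\\ \beta\end{bmatrix},\qquad
\text{(O3)}\ \begin{bmatrix}\alpha&\varepsilon\\ \beta&\varepsilon\\ \delta&\gamma\end{bmatrix}.
$$

Here $*$ is an arbitrary entry and $\bullet$ is any finite entry. The entries $\alpha,\beta,\gamma$ are finite, with $\alpha<\beta$, $\gamma<\beta$ and $\delta\le\beta$.

**Theorem 1.** Let $(A,B)$ be a rational plant satisfying Assumption 1.

**(a)** Suppose the plant is tame. Given $\mathcal S$ and $x_0\in\mathbb Q^n$, one can decide whether $x_0\in\Upsilon(\mathcal S)$, in exponential time for a fixed plant. The intersection of $\Upsilon(\mathcal S)$ with any bounded rational box is a computable finite union of affine DBMs.

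**(b)** Suppose the plant is wild. From any two-counter machine $\mathcal M$, one can construct a reachability specification $\mathcal S$ such that $\Upsilon(\mathcal S)=\mathbb R^n$ if $\mathcal M$ halts, and $\Upsilon(\mathcal S)=\emptyset$ otherwise. Its guards are conjunctions of non-strict difference constraints on states.

Thus, for a wild plant, the problem remains undecidable if the guards or the resulting set are replaced by their closures.

**Example 1.** Consider three machines in series. The finite entries of $A$ are $A_{21}$, $A_{32}$ and $A_{ii}=\lambda_i\ge0$, so $p=1$. Give each controlled machine its own input. The columns of $\Lambda$ for machines 1, 2 and 3 are
$$(\lambda_1,\ \lambda_1\oplus\lambda_2,\ \lambda_1\oplus\lambda_2\oplus\lambda_3)^T,\quad(\varepsilon,\ \lambda_2,\ \lambda_2\oplus\lambda_3)^T,\quad(\varepsilon,\ \varepsilon,\ \lambda_3)^T.$$
Theorem 1 gives the following classification.

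| Controlled machines | Undecidable exactly when | Obstruction |
|---|---|---|
| 1 | never | none |
| 1, 2 | $\lambda_3>\lambda_2$ | (O2) |
| 1, 3 | $\lambda_2>\max(\lambda_1,\lambda_3)$ | (O3) |
| 1, 2, 3 | always | (O1) |

**Example 2.** Suppose that $A$ has a finite diagonal, so that $p=1$ and (O0) is absent. With a single input, $\Lambda$ is one finite column, and the plant is tame in every dimension.

If instead $B$ is the identity, the plant is tame exactly when $A$ has at most two strongly connected components. Indeed, three components in topological order give (O1). With two components, $\Lambda$ has only two distinct rows, while each of (O1)–(O3) needs three.

### C. Basic Ideas

A large gap between two event dates stores an unbounded number. Each obstruction lets the controller both widen and narrow two such gaps, which suffices to simulate a counter machine.

A tame plant can also hold many unbounded gaps. However, it can narrow one of them only by postponing all the earlier dates, which closes all the earlier gaps. This is the discipline of an ordered multi-pushdown automaton.

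The main difficulty is that a large postponement takes several steps to spread through the plant. Meanwhile, it creates further gaps that violate this discipline and are visible to the specification. We show that the lengths of these gaps can be forgotten without losing exactness.

## V. Undecidability for Wild Plants

In this section, we prove Theorem 1(b). Fix a two-counter machine $\mathcal M$.

We sample coordinates of the state periodically to obtain three sequences $z_1(\tau),z_2(\tau),z_3(\tau)$, $\tau\ge0$. Write $\Delta z(\tau)=z(\tau+1)-z(\tau)$. The quantities $g_1$ and $g_2$ will be $z_2-z_1$ and $z_3-z_2$, up to a shift and a positive factor.

A *program* is a finite automaton whose transitions test $g_i=0$ or $g_i\ge1$ and prescribe constant values for the increments $\Delta z_i$. With a long enough window and a counter modulo the sampling period, a program becomes a reachability specification of the required form.

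The *direct program* first tests $g_1=g_2=0$. It then executes $\mathcal M$ with counters $g_1,g_2$, so that $\Delta g_i\in\{-1,0,1\}$, and accepts when $\mathcal M$ halts. One increment $\Delta z_i$ will be fixed separately, and this determines the other two.

A trajectory can satisfy the direct program only if $\mathcal M$ halts. Conversely, we must produce a halting run by suitable inputs. Such a run is finite. By (2), adding a large constant to all inputs makes $x_0$ irrelevant to its samples, and a program does not notice a common translation. We may therefore ignore the term $A^k\otimes x_0$, and the construction works from every $x_0$. Inputs that are not mentioned are $\varepsilon$.

### A. Obstruction (O0)

Let $a=(i,s)$ and $b=(j,t)$. By Lemma 1, there is $l<n$, congruent to $s-t$ modulo $p$, with $(H_l)_{ij}\ne\varepsilon$. Choose a multiple $P\ge n$ of $p$, and give input $j$ the value $v(\tau)$ at step $\tau P+t$. By Lemma 1(ii), coordinate $i$ at step $\tau P+t+l$ equals $(H_l)_{ij}+v(\tau)$.

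These samples can thus be chosen arbitrarily. As in [11], we let one sequence carry several variables, by taking the samples numbered $3\tau,3\tau+1,3\tau+2$ as $z_1(\tau),z_2(\tau),z_3(\tau)$. We use the direct program with $g_i=z_{i+1}-z_i$ and $\Delta z_1=0$.

### B. Sampling in the Other Cases

Assume from now on that (O0) is absent. Let $a_1,a_2,a_3$ be the rows of the obstruction, and let $b_j$ be its columns. Choose a multiple $D\ge L_0+p$ of $p$, and a multiple $P\ge D+p$ of $P_0$.

If $b_j$ has second index $t$, give its input the value $v_j(\tau)$ at step $\tau P+t$. If $a_i$ has second index $s$, let $z_i(\tau)$ be its coordinate at step $\tau P+D+s$. By (2) and Lemma 1,
$$z_i(\tau)=\max_{j:\ \rho_{ij}\ne\varepsilon}\ \max_{0\le\sigma\le\tau}\big(h_{ij}+(\tau-\sigma)\rho_{ij}+v_j(\sigma)\big),\tag{4}$$
where $\rho_{ij}=P\Lambda_{a_ib_j}$ and the $h_{ij}$ are rational constants. If $\Delta v_j\ge\rho_{ij}$ throughout, the inner maximum is attained at $\sigma=\tau$.

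Put $\rho=\max\rho_{ij}$, $h=\max|h_{ij}|$ and $E=4h$. In the rest of this section, $\alpha,\beta,\gamma,\delta$ denote the entries of Definition 3 multiplied by $P$. In each case, we define the inputs from the desired sequences $z_i$ and check (4).

### C. Obstruction (O1)

Use the direct program with $g_i=z_{i+1}-z_i-E$ and $\Delta z_1=\rho+2$. Then $\Delta z_i\ge\rho$ for all $i$. Take $v_j=z_j-h_{jj}$. Column $i$ contributes exactly $z_i$ to row $i$. A column $j<i$ contributes at most $z_j+2h\le z_i$, and a column $j>i$ contributes nothing.

### D. Obstruction (O3)

Let $\eta=\min(\beta-\alpha,\beta-\gamma)>0$. Use the direct program with
$$\eta g_1=z_2-z_1-h_{21}+h_{11},\qquad\eta g_2=z_3-z_2-E,\qquad\Delta z_2=\beta.$$
Then $\Delta z_1\ge\alpha$ and $\Delta z_3\ge\gamma$. Take $v_1=z_1-h_{11}$ and $v_2=z_3-h_{32}$.

Row 1 of (4) equals $z_1$. In row 2, the term indexed by $\sigma$ is $z_2(\tau)-\eta g_1(\sigma)$. The maximum is $z_2(\tau)$, because $g_1\ge0$ and $g_1(0)=0$. In row 3, column 2 contributes $z_3$. Since $\delta\le\beta$, column 1 contributes at most $z_2+2h\le z_3$.

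### E. Obstruction (O2)

Call the given column $b_2$, and choose $b_1$ with $\Lambda_{a_1b_1}\ne\varepsilon$. Let $\eta=\beta-\alpha$, and set
$$\eta g_1=z_2-z_1-E,\qquad\eta g_2=z_3-z_2-h_{32}+h_{22},\qquad\Delta z_3=\beta.$$
We claim that the plant can produce every finite run satisfying
$$g_2(0)=0,\qquad g_1,g_2\ge0,\qquad\Delta g_2\le1,\qquad\Delta g_1+\Delta g_2\le-\rho/\eta.\tag{5}$$
These conditions give $\Delta z_2\ge\alpha$ and $\Delta z_1\ge\rho$. Take $v_j=z_j-h_{jj}$ for $j=1,2$. Column 1 contributes $z_1$ to row 1, and at most $z_1+2h\le\min(z_2,z_3)$ to the other rows. Column 2 contributes $z_2$ to row 2. To row 3, it contributes $\max_\sigma(z_3(\tau)-\eta g_2(\sigma))=z_3(\tau)$. This proves the claim.

Since $g_1+g_2$ must decrease, we replace the direct program by one that uses a prime encoding. Fix a prime $\pi\ge\rho/\eta+5$. A *sweep* starts with $(g_1,g_2)=(N,0)$. It applies the increment $(-\pi,1)$ one or more times and tests $g_1=0$. This forces $N$ to be a positive multiple of $\pi$. It then applies one of the following increments one or more times, and tests $g_2=0$. Here $e\in\{2,3\}$.

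- The increment $(e,-\pi)$ replaces $N$ by $eN/\pi^2$.
- The increment $(1,-e\pi)$ replaces $N$ by $N/(e\pi^2)$, and can be completed only if $e$ divides $N$.
- The increment $(1,-\pi)$ replaces $N$ by $N/\pi^2$. The automaton also checks that the number of repetitions is not divisible by $e$, which verifies that $e$ does not divide $N$.

These sweeps perform an increment, a decrement and a zero test on the exponent of $e$ in $N$. The program first tests $g_2=0$, and uses two sweeps to check that the exponents of $2$ and $3$ vanish. It then executes $\mathcal M$ on these exponents, guessing the outcome of each test. Acceptance implies that $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts and that the simulation takes $T$ sweeps. The run starting from $N=\pi^{2T}$ is then accepted, and it satisfies (5). This completes the proof of Theorem 1(b). ∎

## VI. The Structure of Tame Plants

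In this section and the next, the plant is tame, and $\mathcal S$ and $x_0\in\mathbb Q^n$ are fixed. Since (O0) is absent, $\Lambda_{ab}$ is finite exactly when $a\in R_b$. Hence every $\mu_a$ is finite, and so is every state $x_k$.

### A. Modes

We group the steps into *rounds* of length $p$. For $k\ge1$, put
$$X_{(i,s)}(k)=(x_{(k-1)p+s})_i,\qquad U_{(j,t)}(k)=(u_{(k-1)p+t})_j.$$
Set $X_{(i,s)}(k)=(x_0)_i$ for $k\le0$, and $U_b(0)=0$. Define
$$\zeta_a(k)=\max\{U_b(\sigma)+p(k-\sigma)\Lambda_{ab}\mid a\in R_b,\ 0\le\sigma\le k\},$$
with $\zeta_a(k)=0$ for $k<0$. These sequences are nondecreasing.

In the expansion (2) of $X_a(k)$, the initial state contributes $pk\mu_a+O(1)$. The coefficient of $U_b(\sigma)$ is $\varepsilon$ if $a\notin R_b$. Otherwise, by Lemma 1, it is at most $p(k-\sigma)\Lambda_{ab}+O(1)$, and it equals $p(k-\sigma)\Lambda_{ab}+O(1)$ when $k-\sigma>L_0$. With $L=L_0+1+w$, there is therefore a computable $C_0$ such that, for all inputs,
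$$\zeta_a(k-L)-C_0\le X_a(k-l)\le\zeta_a(k)+C_0\qquad(k\ge0,\ 0\le l\le w).\tag{6}$$

The *mode* of rate $\nu\ge0$ driven by a nonempty set $J'\subseteq J$ is the sequence with $y(k)=0$ for $k\le0$ and
$$y(k)=\max\Big(y(k-1)+p\nu,\ \max_{b\in J'}U_b(k)\Big)\qquad(k\ge1).$$

**Proposition 1.** One can compute modes $y_1,\dots,y_q$, with $q\ge2$ and rates $\nu_1,\dots,\nu_q$, such that each $\zeta_a$ is one of $y_1,\dots,y_q$ or their maximum $Q$. Moreover, one of the following holds.

- *Two-level case:* $\max(y_e,y_f)=Q$ whenever $e\ne f$.
- *Chain case:* $y_1,\dots,y_{q-1}$ are driven by the same set, $y_q$ is driven by $J$, and $\nu_1\le\dots\le\nu_q$.

*Proof.* Call a column $b$ *full* if $R_b=I$, and *partial* otherwise. By (3), a column depends only on $R_b$, and a full column equals $(\mu_a)_a$. Since (O2) is absent, the finite entries of a partial column are all equal.

The sets $I\setminus R_b$ are pairwise equal or disjoint. Otherwise, there would be columns $b_2,b_3$ and rows $a_1\notin R_{b_2}\cup R_{b_3}$ and $a_2\in R_{b_2}\setminus R_{b_3}$. Choosing $b_1$ with $a_1\in R_{b_1}$, and any $a_3\in R_{b_3}$, would give (O1).

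Let $N_1,\dots,N_g$ be the distinct nonempty sets among them. Say that $b$ has *type* $e$ if $I\setminus R_b=N_e$, and let $\theta_e$ be the finite value in such a column.

*Case $g=0$.* All columns are full. Take the modes driven by $J$ whose rates are the distinct values of $\mu_a$, in increasing order, and repeat the last one. This is a chain.

*Case $g\ge2$.* If $b$ and $b'$ have different types, then $R_b\cup R_{b'}=I$. Hence $\mu_a=\max(\Lambda_{ab},\Lambda_{ab'})$ for every $a$. For $a\in N_e$, this gives $\mu_a=\theta_f$ for every $f\ne e$. In particular, all the $\theta_e$ coincide if $g\ge3$.

It follows that $\zeta_a$ is the same mode $y_e$ for all $a\in N_e$, driven by the columns that are not of type $e$. Now consider the row with entry $\theta_e$ in each column of type $e$, and entry $\max_e\theta_e$ in each full column. It is the row of every $a\notin\bigcup_eN_e$. It is also the entrywise maximum of any two rows taken from different sets $N_e$. Thus the two-level case holds with $q=g$.

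*Case $g=1$.* Full columns exist, since the sets $R_b$ cover $N_1$. Let $\nu_1<\dots<\nu_{q-1}$ be the values of $\mu_a$ on $N_1$. Let $y_1,\dots,y_{q-1}$ be the modes with these rates driven by the full columns. They are the sequences $\zeta_a$ for $a\in N_1$. Let $y_q$ be the mode of rate $\nu_q=\theta_1$ driven by $J$.

Take $a\notin N_1$, and choose $c\leadsto a$ with $\lambda(c)=\mu_a$. Note that $\mu_a\ge\theta_1$.

- If $c\notin N_1$, then $\mu_a\le\theta_1$ by (3). Hence $\mu_a=\theta_1$ and $\zeta_a=y_q$.
- If $c\in N_1$, then $\lambda(c)\le\mu_c\le\mu_a$. Hence $\mu_a=\nu_e$ for some $e<q$, and $\zeta_a=\max(y_e,y_q)$.

For $q=2$, this is the two-level case. For $q\ge3$, we must have $\nu_{q-1}\le\theta_1$. Otherwise, a full column and a partial column would give (O3), with $\alpha=\nu_1$, $\beta=\nu_{q-1}$, $\gamma=\theta_1$, and $\delta=\mu_a\le\beta$ for any $a\notin N_1$. So the modes form a chain, and $\max(y_e,y_q)=y_q$. ∎

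### B. The Skeleton

In the two-level case, put $r=1$, $Y_1=\min_ey_e$ and $\kappa_1=0$. In the chain case, put $r=q-1$, and $Y_e=y_e$ and $\kappa_e=p\nu_e$ for $e\le r$. In both cases, let $\kappa=\kappa_{r+1}=\kappa_r$ and
$$Y_{r+1}(k)=\max\big(Y_r(k),\,Q(k-L)\big).$$
We call $Y=(Y_1,\dots,Y_{r+1})$ the *skeleton*. It starts at zero and satisfies, for $k\ge1$,
$$
\begin{aligned}
&Y_1(k)\le\dots\le Y_{r+1}(k),\\
&Y_e(k)=\max\big(Y_e(k-1)+\kappa_e,\ Y_1(k)\big)\qquad(e\le r),\\
&Y_{r+1}(k)\ge Y_{r+1}(k-1)+\kappa.
\end{aligned}\tag{7}
$$
In a chain, the second line holds because $Y_1(k)$ lies between the largest driving input and $Y_e(k)$. In the two-level case, it only says that $Y_1$ is nondecreasing. For the third line, both $Y_r$ and $Q$ grow by at least $\kappa$ in each round $k\ge1$, and $Y_{r+1}(k)=Y_r(k)$ for $k\le L$.

Let $\xi(k)\in\mathbb R^d$ consist of the following coordinates:

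- the constant $o=0$;
- the states $X_a(k-l)$, for $0\le l\le w$;
- the modes $y_e(k)$ and the skeleton $Y(k)$;
- the stored copies $Y_1(k-l)$ and $Q(k-l)$, for $0\le l\le L$.

**Lemma 2.** Let $C=C_0+L\kappa$, and let $v$ be a coordinate of $\xi(k)$.

(a) If $Y_1(k)\le v\le Y_{r+1}(k)$, then $|v-Y_e(k)|\le C$ for some $e\le r+1$.

(b) Unless $v$ is the coordinate $o$, we have $v\ge Y_1(k-L)-C$.

(c) We have $v\le Q(k)+C\le Y_{r+1}(k+L)+C$.

*Proof.* Parts (b) and (c) follow from (6), since every mode is nondecreasing and lies between $Y_1$ and $Q$.

Part (a) is clear for the skeleton. It is also clear for $o$ and the copies of $Y_1$, which are at most $Y_1(k)$. By (6) and Proposition 1, every other coordinate satisfies
$$F(k-L)-C_0\le v\le F(k)+C_0$$
for some $F\in\{y_1,\dots,y_q,Q\}$. Iterating (7) gives
$$Y_e(k)\le\max\big(Y_e(k-L),Y_1(k)\big)+L\kappa\qquad(e\le r).\tag{8}$$
In particular, $Y_{r+1}(k)\le\max(Q(k-L),Y_1(k))+L\kappa$.

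If $Q(k-L)\le Y_1(k)$, the whole skeleton lies in an interval of length $L\kappa$, and (a) follows. So assume $Q(k-L)>Y_1(k)$. If $F(k-L)=Q(k-L)$, then $v\ge Y_{r+1}(k)-C$, and (a) follows again.

It remains to treat $F(k-L)<Q(k-L)$. In the chain case, $F=Y_e$ for some $e\le r$. By (8), either $v\le Y_1(k)+C$ or $|v-Y_e(k)|\le C$. In the two-level case, every other mode equals $Q(k-L)$ at round $k-L$, and so exceeds $Y_1(k)$ at round $k$. Hence $F(k)=Y_1(k)$ and $v\le Y_1(k)+C$. ∎

## VII. The Reachability Analysis for Tame Plants

In this section, we prove Theorem 1(a). We pass to integers, discard the lengths of long gaps outside the skeleton, and then simulate the skeleton with ordered stacks.

### A. Passing to Integers

Combine $\xi(k)$ with a finite control that records the state of $\mathcal S$ and whether an accepting state was visited in the last round. One round is described by a difference formula in $\xi(k-1)$ and $\xi(k)$. To obtain it, distinguish which inputs are $\varepsilon$ and eliminate the others. The resulting system has an accepting run from $\xi(0)$ exactly when $x_0\in\Upsilon(\mathcal S)$.

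Multiply all data by a common denominator, so that $\xi(0)$ and all constants, including $C$ and the $\kappa_e$, are integers. Then add $1/2$ to every coordinate, which does not affect difference formulas.

We now apply the region construction [14]. For an integer $c$, the constraint $v-v'\le c$ depends only on $\lfloor v\rfloor-\lfloor v'\rfloor$ and on the order of the two fractional parts. We keep the integer parts as variables, and record the order of the fractional parts in the control. Each step guesses the joint order of the old and new fractional parts. This defines a system $\Sigma$ on $\mathbb Z^d$ whose steps are given by difference formulas.

Every real run gives a run of $\Sigma$. Conversely, every run of $\Sigma$ from its initial configuration arises in this way, because new fractional parts can always be inserted in $(0,1)$ in the prescribed order.

Taking integer parts preserves order and commutes with maxima and integer translations. Therefore (7) and Lemma 2 hold on all runs of $\Sigma$ from its initial configuration. Without changing these runs, we add the following conditions to the step formulas:

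- the relations (7), and parts (a) and (b) of Lemma 2;
- $o$ and the stored copies of $Y_1$ are at most $Y_1$;
- a step preserves $o$ and shifts the stored copies of $Y_1$ by one position.

Conditions on a single configuration are imposed at both ends of the step. All these conditions now hold for every step of $\Sigma$, reachable or not.

### B. Forgetting Long Gaps

Write $[t]_K=\max(-K,\min(K,t))$. A map $\varphi$ between sets of integers is *$K$-faithful* if
$$[\varphi(v)-\varphi(v')]_K=[v-v']_K\qquad\text{for all }v,v'.$$
Choose an integer $K_0$ larger than $C$ and than the absolute values of all constants of $\Sigma$. Applying a $K_0$-faithful map to all coordinates then sends steps to steps. Put
$$M=2dL+C+2,\qquad K=MK_0.$$

**Lemma 3.** Let $\emptyset\ne V_0\subseteq V\subset\mathbb Z$ with $|V|\le M$. Every $K$-faithful map on $V_0$ extends to a $K_0$-faithful map on $V$.

*Proof.* Extend by translation below $\min V_0$, above $\max V_0$, and between consecutive points of $V_0$ at distance less than $K$.

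Any other interval between consecutive points of $V_0$ has length at least $K$, and so does its image. The set $V$ cuts it into fewer than $M$ pieces, so some piece has length at least $K_0$. Shorten every piece longer than $K_0$ to length $K_0$. The total length is now at most $K$. Then lengthen one piece of length $K_0$ to obtain the required total. ∎

The *abstraction* of a configuration consists of its control, its skeleton and the matrix $([\xi_i-\xi_j]_K)_{i,j}$. The *abstract system* has a step between two abstractions whenever $\Sigma$ has a step between some configurations with these abstractions. It starts at the abstraction of the initial configuration.

**Proposition 2.** The system $\Sigma$ has an accepting run if and only if the abstract system has one.

*Proof.* A run of $\Sigma$ gives an abstract run. Conversely, fix an accepting abstract run. Write $\mathrm{lo}_k$ and $\mathrm{hi}_k$ for its values of $Y_1$ and $Y_{r+1}$ at round $k$. Both sequences are nondecreasing by (7).

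For each $N$, we construct a run of $\Sigma$ of length $N$ with the same controls and skeletons. Choose steps
$$\xi_k^+\longrightarrow\xi_{k+1}^-\qquad(0\le k<N)$$
that witness the abstract steps, and let $\xi_0^-$ be the initial vector. The vectors $\xi_k^-$ and $\xi_k^+$ have the same abstraction. So they have the same coordinates below $\mathrm{lo}_k$, and the same coordinates above $\mathrm{hi}_k$, though possibly with different values. Their other coordinates agree in value, by Lemma 2(a) and $K>C$. We remove the disagreements in two passes.

*First pass: repairing the lower coordinates by changing the future.* Treat $k=N-1,\dots,0$ in turn. When $k$ is treated, $\xi_k^-$ and $\xi_k^+$ are still unmodified. For every $k'>k$, the vectors $\xi_{k'}^-$ and $\xi_{k'}^+$ already agree in the coordinates that are at most $\mathrm{hi}_{k'}$.

Let $V$ be the set of values at most $\mathrm{lo}_k$ that occur in $\xi_k^+$ or in a later vector. The coordinate $o$ and the stored copies of $Y_1$ pass unchanged through all the later junctions. So, from round $k+L$ on, the oldest stored copy of $Y_1$ is at least $\mathrm{lo}_k$. By Lemma 2(b), every coordinate other than $o$ is then at least $\mathrm{lo}_k-C$. These rounds contribute at most $C+2$ integers to $V$, and the rounds from $k$ to $k+L-1$ contribute at most $2dL$. Hence $|V|\le M$.

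Consider the map that sends each coordinate of $\xi_k^+$ that is at most $\mathrm{lo}_k$ to the same coordinate of $\xi_k^-$. It is $K$-faithful and fixes $\mathrm{lo}_k$. Extend it to $V$ by Lemma 3, and by the identity above $\mathrm{lo}_k$. The extension is $K_0$-faithful. Apply it to $\xi_k^+$ and to all later vectors.

Steps remain steps, the agreements already obtained persist, and values at least $\mathrm{lo}_k$ do not change. Now $\xi_k^-$ and $\xi_k^+$ agree in all coordinates that are at most $\mathrm{hi}_k$.

*Second pass: repairing the upper coordinates by changing the past.* Treat $k=0,\dots,N-1$ in turn. When $k$ is treated, the vectors up to $\xi_k^-$ form a run from the initial configuration. The coordinates of $\xi_k^-$ and $\xi_k^+$ that are at least $\mathrm{hi}_k$ have never been modified.

Let $V$ be the set of values at least $\mathrm{hi}_k$ that occur in this run. By Lemma 2(c), all values up to round $k-L$ are at most $\mathrm{hi}_k+C$. Hence $|V|\le dL+C+1\le M$.

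Consider the map that sends each coordinate of $\xi_k^-$ that is at least $\mathrm{hi}_k$ to the same coordinate of $\xi_k^+$. It is $K$-faithful and fixes $\mathrm{hi}_k$. Extend it to $V$ by Lemma 3, and by the identity below $\mathrm{hi}_k$. Apply the extension to the run.

Since $K_0>C$, the extension fixes every value at most $\mathrm{hi}_k+C$. In particular, it fixes all the skeletons of the run. It also fixes the initial vector, whose coordinates are at most $C$. We obtain a run ending at $\xi_k^+$, and append the next step. At the end of this pass, we have the required run of length $N$.

*Passing to the limit.* By Lemma 2, the vector at round $k\le N-L$ of this run has its coordinates in $[-C,\ \mathrm{hi}_{k+L}+C]$. This leaves finitely many possibilities, independently of $N$. König's lemma gives an infinite run of $\Sigma$ with the same controls as the abstract run, and it is accepting. ∎

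### C. Simulation with Ordered Stacks

*Proof of Theorem 1(a).* The only unbounded part of an abstraction is its skeleton. Fix the finite parts at the two ends of an abstract step. Eliminating the other coordinates gives a difference formula in the old skeleton $Y$ and the new skeleton $Y'$.

Put $Z_e=Y_e+\kappa_e$, and use the counters $g_e=Y_{e+1}-Y_e$ for $e\le r$. Initially, they are all zero. By (7), every step can be carried out in three stages.

1. *Drift.* Replace $Y$ by $Z$. This adds $\kappa_{e+1}-\kappa_e\ge0$ to each $g_e$.
2. *Lift.* Any number of times, add $1$ to all coordinates that equal the minimum. Each lift decrements the first nonzero counter, if there is one. After $Y_1'-Z_1$ lifts, coordinate $e$ equals $\max(Z_e,Y_1')$.
3. *Push.* Any number of times, add $1$ to the last coordinate. Each push increments $g_r$.

We must also check the step formula. Each coordinate of $Y'$ is one of the numbers
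$$Z_1,\dots,Z_{r+1},\ Y_1',\ Y_{r+1}'.$$
The formula is therefore determined by the order of these numbers and by their consecutive gaps, truncated at a computable bound $K_1$. These data can be collected in finite memory during the three stages:

- The gaps up to $Y_1'$ are the numbers of lifts between the moments when the minimum reaches some $Z_e$, or when lifting ends. The minimum has reached $Z_e$ exactly when $g_1=\dots=g_{e-1}=0$.
- The gaps from $Y_1'$ to $\max(Z_{r+1},Y_1')$ are the counter values after lifting.
- The last gap is the number of pushes.

Keep $\min(g_e,K_1)$ in the finite control, and the excess of $g_e$ over $K_1$ on stack $e$. Stack $e$ is read or popped only when $g_e$ is decremented, and all earlier stacks are then empty. We thus obtain an ordered multi-pushdown automaton with $r$ stacks. Its accepting states are entered only at the end of a complete, successfully checked step into an accepting control. By Proposition 2, it has an accepting run exactly when $x_0\in\Upsilon(\mathcal S)$. This is decidable by Section II-C.

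For a fixed plant, $r$ is constant, while $d$ and $L$ are polynomial in the size of $(\mathcal S,x_0)$. The numbers $C,K_0,K,K_1$ have polynomially many bits. The formulas, kept in disjunctive normal form, and the automaton can therefore be built in exponential time. Atig's algorithm is polynomial for fixed $r$, which gives the time bound.

Finally, scale the data so that $A$, $B$ and the guards have integer coefficients. A *region* is a class of points of $\mathbb R^n$ that satisfy the same constraints $x_i-x_j\le c$, $x_i\le c$ and $x_i\ge c$, for all $c\in\mathbb Z$. Two points of a region are related by an increasing bijection of $\mathbb R$ that fixes $0$ and commutes with $t\mapsto t+1$. Applied to all states and inputs, with $\varepsilon$ fixed, such a bijection preserves (1) and every guard.

Hence $\Upsilon(\mathcal S)$ is a union of regions. Each region is an affine DBM containing a rational point, and a bounded box meets finitely many regions. Testing one rational point in each of them computes the intersection with the box. ∎

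**Remark 2.** The restriction to a bounded box cannot be removed for all tame plants. Let
$$A=\begin{bmatrix}1&\varepsilon&\varepsilon\\ \varepsilon&0&\varepsilon\\ \varepsilon&\varepsilon&1\end{bmatrix},\qquad B=\begin{bmatrix}0&\varepsilon\\ \varepsilon&0\\ 0&\varepsilon\end{bmatrix}.$$
The diagonal of $A$ is finite and $\Lambda$ has two distinct rows, so this plant is tame.

Apply the program of Section V-E to $z(\tau)=x_\tau$, with $\alpha=0$, $\beta=\rho=1$ and $h_{ij}=0$. If $\mathcal M$ halts, the halting run is produced from $x_0=(0,\pi^{2T},\pi^{2T})$ by the inputs $u_\tau=(z_1(\tau),z_2(\tau))$. If $\mathcal M$ does not halt, no trajectory is accepted. For this plant, membership in $\Upsilon(\mathcal S)$ is therefore decidable, but emptiness of $\Upsilon(\mathcal S)$ is not.

## VIII. Improvement for Primitive Matrices

When $A$ is primitive and the constraints are homogeneous, no bounded box is needed. This section does not use Assumption 1. For $W\subseteq\mathbb R^n$, the one-step operator of [4], restricted to finite states, is
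$$\Upsilon_{\mathcal U}(W)=\{x\in\mathbb R^n\mid\exists u\in\mathcal U,\ A\otimes x\oplus B\otimes u\in W\}.$$

**Theorem 2.** Let $(A,B)$ be rational, with $A$ primitive. Fix a window length and a finite set of homogeneous guards. One can compute a finite partition of $\mathbb R^n$ into DBMs such that $\Upsilon(\mathcal S)$ is a union of cells for every specification $\mathcal S$ using these guards.

Consequently, for homogeneous $S,T\in\mathscr Z_n$ and $\mathcal U\in\mathscr Z_m$, the iterations
$$
\begin{aligned}
W_0&=T\cap\mathbb R^n,& W_{k+1}&=W_0\cup\big(S\cap\Upsilon_{\mathcal U}(W_k)\big),\\
V_0&=S\cap\mathbb R^n,& V_{k+1}&=S\cap\Upsilon_{\mathcal U}(V_k)
\end{aligned}
$$
become stationary after finitely many steps. Their limits are the reach-avoid set and the maximal controlled invariant subset of $S\cap\mathbb R^n$, respectively.

*Proof.* Scale the data to integers. Choose $L_1$ such that $A^l$ has only finite entries for $l\ge L_1$, and put $N=L_1+w$. By (2), there is an integer $C\ge0$ such that all entries of $\omega=(x_{L_1},\dots,x_N)$ are at least $\max_i(x_0)_i-C$.

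For each sequence of $N$ guards, consider the pairs $(x_0,\omega)$ linked by a trajectory of length $N$ that meets these guards. This set is given by a difference formula. Let $K_0$ exceed the absolute values of the constants in these finitely many formulas, and put $K=K_0+C$. Partition $\mathbb R^n$ according to the constraints $x_i-x_j\le c$ with $c\in\mathbb Z$ and $|c|\le K$.

Let $x$ and $x'$ lie in the same cell, and take a trajectory from $x$ that satisfies $\mathcal S$. Call an index $i$ *high* if $x_i\ge\max_jx_j-K$. The high indices are the same for $x'$, and the high coordinates of $x$ and $x'$ satisfy the same integer difference constraints. Hence some increasing bijection $\psi$ of $\mathbb R$, commuting with $t\mapsto t+1$, sends $x_i$ to $x_i'$ for every high $i$.

Apply $\psi$ to $\omega$ and to all later states and inputs. This preserves the dynamics and the guards after step $N$. Moreover, $(x,\omega)$ and $(x',\psi(\omega))$ satisfy the same difference constraints with integer constants less than $K_0$ in absolute value:

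- For two coordinates of the initial state, this is the definition of the partition.
- For high coordinates and entries of $\omega$, it follows from the choice of $\psi$.
- A coordinate that is not high lies more than $K_0$ below every entry of the window, in both pairs.

Thus $x'$ can be steered to $\psi(\omega)$ through the same first $N$ guards, and $x'\in\Upsilon(\mathcal S)$.

Each $W_k$ and each $V_k$ is the backward reachable set of a specification with window length $1$, whose guards come from one finite list. These sets are therefore unions of cells of one finite partition. The first sequence increases and the second decreases, so both become stationary. The first limit contains exactly the states that reach $T$ through $S$ in finitely many steps. The second is controlled invariant and contains every controlled invariant subset of $S\cap\mathbb R^n$. ∎

## IX. Conclusion

We classified the rational, structurally controllable max-plus linear plants without negative circuits according to whether backward reachability under non-convex automaton specifications is decidable. Four obstructions in the rate matrix account for all the undecidable cases. In every other case, the backward reachable set can be computed exactly on bounded boxes. For primitive matrices and homogeneous constraints, the ordinary backward iterations terminate.

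The classification does not cover plants with uncontrollable components, and its negative half does not address memoryless state constraints. It also remains to determine which tame plants admit a computable description of the whole backward reachable set. Remark 2 shows that some do not.

## References

[1] F. Baccelli, G. Cohen, G. J. Olsder, and J.-P. Quadrat, *Synchronization and Linearity*. Wiley, 1992.

[2] D. Adzkiya, B. De Schutter, and A. Abate, "Computational techniques for reachability analysis of max-plus-linear systems," *Automatica*, vol. 53, 2015.

[3] X. Allamigeon, U. Fahrenberg, S. Gaubert, R. D. Katz, and A. Legay, "Tropical Fourier–Motzkin elimination, with an application to real-time verification," *International Journal of Algebra and Computation*, vol. 24, 2014.

[4] Y. Li, S. Li, and X. Yin, "On the computation and approximation of backward reachable sets for max-plus linear systems using polyhedras," arXiv:2601.10095, 2026.

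[5] Y. Li and X. Yin, "On the computation of backward reachable sets for max-plus linear systems with disturbances," arXiv:2603.27902, 2026.

[6] D. Adzkiya, B. De Schutter, and A. Abate, "Finite abstractions of max-plus-linear systems," *IEEE Transactions on Automatic Control*, vol. 58, 2013.

[7] M. S. Mufid, D. Adzkiya, and A. Abate, "Bounded model checking of max-plus linear systems via predicate abstractions," in *FORMATS*, 2019.

[8] M. S. Mufid, A. Micheli, A. Abate, and A. Cimatti, "SMT-based model checking of max-plus linear systems," in *CONCUR*, 2021.

[9] R. D. Katz, "Max-plus (A,B)-invariant spaces and control of timed discrete-event systems," *IEEE Transactions on Automatic Control*, vol. 52, 2007.

[10] D. Zorzenon and J. Raisch, "Controlled invariance in fully actuated max-plus linear systems with precedence semimodules," arXiv:2503.03357, 2025.

[11] S. Demri and R. Gascon, "The effects of bounding syntactic resources on Presburger LTL," *Journal of Logic and Computation*, vol. 19, 2009.

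[12] P. Bouyer, C. Dufourd, E. Fleury, and A. Petit, "Updatable timed automata," *Theoretical Computer Science*, vol. 321, 2004.

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] R. Alur and D. L. Dill, "A theory of timed automata," *Theoretical Computer Science*, vol. 126, 1994.

[15] M. F. Atig, "Model-checking of ordered multi-pushdown automata," *Logical Methods in Computer Science*, vol. 8, no. 3, 2012.

[16] B. De Schutter, "On the ultimate behavior of the sequence of consecutive powers of a matrix in the max-plus algebra," *Linear Algebra and its Applications*, vol. 307, 2000.

[17] L. Breveglieri, A. Cherubini, C. Citrini, and S. Crespi Reghizzi, "Multi-push-down languages and grammars," *International Journal of Foundations of Computer Science*, vol. 7, 1996.
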